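\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{a4,amsmath,amssymb,amsthm,enumitem}
\usepackage[breaklinks]{hyperref}
\allowdisplaybreaks
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ii}{\mathcal I}
\newcommand{\jj}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
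\setlist[enumerate]{label=(\roman*)}

\title{The size and roughness of an efficient base\\
for jump-diffusion estimating functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martingale estimating functions built from the conditional expectations of
finitely many fixed functions of the state (the base) are studied for
stationary, ergodic, elliptic diffusions in $\RR^d$ with smooth drift and
diffusion coefficients and finite-activity jumps, sampled at high frequency
over a growing time interval. One explicit base of $d(d+2)$ functions, three
in the scalar case, is shown to yield efficient estimators of drift and
diffusion parameters without any jump filter, provided that the jump
mechanism is known or estimated at the parametric rate. The base is H\"older
continuous of every order below one. If the jump density is locally bounded
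below near zero, then both its smoothness and its size are best possible in
terms of Godambe information. No Lipschitz base is rate optimal for the
diffusion parameter. Every smaller base loses a fixed amount of information
along a subsequence, if the diffusion matrix can vary in all directions and
the ratios of successive sampling steps are bounded below.

\medskip\noindent{\bf Running title:} Efficient bases for jump-diffusions.
\end{abstract}

\section{Introduction}

When the likelihood of a discretely observed Markov process is out of reach,
a standard remedy is to choose a few functions of the state and compare their
observed values with their conditional expectations. For continuous
diffusions, nothing is lost by this at high sampling frequencies. Jumps change
the picture, because a small number of large increments can dominate the
variance of the estimating function.\medskip

The method was developed for diffusions in \cite{BS,KS}, among other papers.
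Jacobsen \cite{Jac} showed that in dimension $d$, a suitable smooth base of
$d(d+3)/2$ functions is efficient in the limit of small sampling steps, and
S\o rensen \cite{Sor} gave the corresponding high-frequency theory. In the
presence of jumps, the first two conditional moments no longer give the optimal
rate \cite{Mas}. The efficient procedures of \cite{SY,GLM,AG} instead compare
each increment with a threshold that shrinks with the sampling step. In
particular, Amorino and Gloter \cite{AG} use exact conditional moments of
truncated increments to avoid restrictions on the sampling rate. For L\'evy
processes, A\"\i t-Sahalia \cite{AS} found that absolute moments of the
increments of order below one recover the optimal rate, though not the
optimal variance, and A\"\i t-Sahalia and Jacod \cite{AJ} studied moment
functions that are rescaled with the sampling step.\medskip

We consider the $\RR^d$-valued solution of
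\begin{equation}\label{sde}
dX_t=a(X_t,\alpha)\,dt+b(X_t,\beta)\,dW_t+\int c(X_{t-},z)\,N(dt,dz),
\end{equation}
where $N$ is a Poisson random measure of finite activity and
$\theta=(\alpha,\beta)$ is unknown. The data are $X^n_i=X_{i\Delta_n}$,
$i=0,\dots,n$, with $\Delta_n\to0$ and $n\Delta_n\to\infty$. Writing
$P^\theta_\Delta$ for the transition operator, we study estimating functions
$G_n(\theta)=n^{-1/2}\sum_{i=1}^n g(\Delta_n,X^n_i,X^n_{i-1},\theta)$ with
\begin{equation}\label{mef}
g(\Delta,y,x,\theta)=A(\Delta,x,\theta)\big(f(y)-P^\theta_\Delta f(x)\big).
\end{equation}
The weight matrix $A$ is arbitrary, but the \emph{base}
$f=(f_1,\dots,f_m)^\star$ depends neither on $\Delta$ nor on the previous
observation $x$. Thus no threshold is applied to the increment $y-x$.\medskip

Our point of departure is the work of Jakobsen and S\o rensen \cite{JS} on
smooth estimating functions for scalar jump-diffusions. They obtain the rate
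$\sqrt{n\Delta_n}$ in general, and give sufficient conditions for the optimal
rate $\sqrt n$ for $\beta$ and for efficiency. They also observe that in many
models, these conditions cannot be met by a smooth $g$. As a way forward, they
suggest two changes: less smoothness, and a more explicit separation of the
intervals that contain jumps from those that do not. We determine how far the
first change goes on its own, within the classical family
\eqref{mef}.\medskip

It goes all the way to efficiency. Theorem~\ref{thm:eff} exhibits one base of
$d(d+2)$ lacunary series which gives efficient estimators of $(\alpha,\beta)$
in every model satisfying Assumption~\ref{ass} (smooth elliptic coefficients,
stationarity and ergodicity) and having non-singular information. No further
restriction is put on $\Delta_n$. The jump coefficient is known, and the
L\'evy measure is either known or estimated at rate $\sqrt{n\Delta_n}$ in
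total variation. The base is H\"older continuous of every order below
one.\medskip

Next we prove matching lower bounds for the sandwich variance, valid for all
weights, when the jump density is locally bounded below near zero.
Theorem~\ref{thm:smooth} shows that an almost everywhere differentiable base,
however large, is neither rate optimal for $\beta$ nor efficient for $\alpha$.
Theorem~\ref{thm:size} shows that fewer than $d(d+2)$ functions, however
irregular, cannot be efficient for $\beta$. That theorem requires that $\beta$
can move the diffusion matrix in every direction at some point, and that
$\inf_n\Delta_{n+1}/\Delta_n>0$. Under these conditions, jumps raise
Jacobsen's critical size from $d(d+3)/2$ to exactly $d(d+2)$. For a scalar
process, it rises from two to three.\medskip

The following heuristic explains the number. Put $s=\sqrt\Delta$. Efficiency
requires linear combinations of the $f_j$ which imitate linear and quadratic
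polynomials in $(y-x)/s$ for $y$ near $x$. A jump occurs with probability of
order $s^2$, so the coefficients must be $o(1/s)$. Hence the local variance
of $f$ at scale $s$ must be much larger than $s^2$ in every direction that is
used. When $s$ is halved, the ratio of local variance to $s^2$ is unchanged in
a linear direction and is divided by four in a quadratic direction. In a
direction that is not being used, it can on average be multiplied by at most
four. Each of the $d(d+1)/2$ quadratic directions therefore needs a spare one,
and $d+2\cdot d(d+1)/2=d(d+2)$.\medskip

Section~\ref{sec:pre} contains assumptions and definitions. The efficient base
is presented in Section~\ref{sec:base}, and the lower bounds in
Section~\ref{sec:lower}. Section~\ref{sec:proofs} states the main lemmas and
gives the proofs. Two lemmas on the transition operator, which rest on
standard methods, are proved in Appendix~\ref{app}.

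\section{Preliminaries}\label{sec:pre}

Transposition is denoted by $\star$, the Euclidean norm of a vector or matrix
by $|\cdot|$, and the $L^q$-norm of a random variable by $\|\cdot\|_q$. The
parameter set $\Theta$ is open, $\alpha$ and $\beta$ have arbitrary finite
dimensions, and $\Theta_0\subset\Theta$ is a closed ball centred at the true
value $\theta_0=(\alpha_0,\beta_0)$. Throughout, $0<\Delta<1$ and
\[
s=\sqrt\Delta,\qquad \ell=\log(1/s),\qquad S=\diag(s\,\mathrm{Id},\mathrm{Id}),
\]
where the blocks of $S$ correspond to $\alpha$ and $\beta$. For
$\Delta=\Delta_n$ we put $\delta_n=\sqrt n\,S$. The letter $C$ denotes a generic
constant, and $R(x)$ a generic bound of the form $C(1+|x|^C)$. Neither depends
on $\Delta$, on $n$ or on $\theta\in\Theta_0$.

\subsection{Model}

In \eqref{sde}, $W$ is a $d$-dimensional Wiener process, and $N$ is an
independent Poisson random measure on $[0,\infty)\times\RR^d$ with intensity
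$dt\,\nu(dz)$, where $\lambda=\nu(\RR^d)<\infty$. Let
$N_t=N([0,t]\times\RR^d)$ and $\Sigma=bb^\star$. We write $\PP^\theta_x$ and
$\EE^\theta_x$ for the process started at $x$, and often omit $\theta$ when it
equals $\theta_0$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item The functions $a$ and $b$ are $C^\infty$, and the $d\times d$ matrix $b$
is invertible. Uniformly for $\theta$ in compact sets, $\partial_xa$ and
$\partial_xb$ are bounded, while $b^{-1}$ and all partial derivatives of $a$
and $b$ are of polynomial growth in $x$.
\item The function $c$ is measurable with $|c(x,z)|\le C(1+|x|)(1+|z|^C)$, and
$\nu$ has moments of all orders.
\item Under $\theta_0$, the observed process is stationary and ergodic. Its
marginal law $\pi$ is equivalent to Lebesgue measure and has moments of all
orders.
\end{enumerate}
\end{assumption}

For the process started at $x$, put
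\[
Z=(X_\Delta-x)/s,\qquad \zeta=b(x,\beta)W_\Delta/s\sim\mathcal N(0,\Sigma).
\]
The Gaussian score $h=(h_\alpha,h_\beta)$ is the polynomial in $z$ with
coordinates
\begin{align*}
h_{\alpha_j}(x,\theta,z)&=(\partial_{\alpha_j}a)^\star\Sigma^{-1}z,\\
h_{\beta_j}(x,\theta,z)&=\tfrac12z^\star\Sigma^{-1}(\partial_{\beta_j}\Sigma)
\Sigma^{-1}z-\tfrac12\tr(\Sigma^{-1}\partial_{\beta_j}\Sigma),
\end{align*}
the coefficients being evaluated at $(x,\theta)$. The vector $h(x,\theta,\zeta)$
is centred, and $h_\beta(x,\theta,\zeta)$ is orthogonal to all affine functions
of $\zeta$. Define
\[
\ii=\int\EE_x\big(hh^\star(x,\theta_0,\zeta)\big)\,\pi(dx)
=\diag(\ii_\alpha,\ii_\beta).
\]
We call $\hat\theta_n$ \emph{efficient} if $\delta_n(\hat\theta_n-\theta_0)$
converges in law to $\mathcal N(0,\ii^{-1})$. This is the bound conjectured in
\cite[Section 4.1]{JS}. The corresponding local asymptotic normality was proved
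in \cite{Gob} without jumps, and in \cite{OU} for additive jumps under
conditions on the L\'evy density and on $\Delta_n$. Our proofs do not use it.

\subsection{Estimating Functions}

A \emph{base of size $m$} is a Borel function $f:\RR^d\to\RR^m$ of polynomial
growth. A \emph{$G_n$-estimator} solves $G_n(\theta)=0$ with probability tending
to one. Let
\[
\Gamma_\Delta(x)=\Cov_x f(X_\Delta),\qquad
D_\Delta(x)=\partial_\theta P^\theta_\Delta f(x)\big|_{\theta=\theta_0}S^{-1}.
\]
The derivative exists by Lemma~\ref{lem:score}. With $A=A(\Delta,x,\theta_0)$,
the sandwich variance of $\delta_n(\hat\theta_n-\theta_0)$ associated with
\eqref{mef} is
\begin{equation}\label{sandwich}
B^{-1}\Big(\int A\Gamma_\Delta A^\star\,d\pi\Big)(B^\star)^{-1},
\qquad B=\int AD_\Delta\,d\pi,
\end{equation}
whenever the middle factor is finite and $B$ is invertible. The Godambe
information of the base \cite{GH,Jac} is
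\begin{equation}\label{godambe}
\jj(\Delta,f)=\int D_\Delta^\star\Gamma_\Delta^+D_\Delta\,d\pi,
\end{equation}
where $+$ denotes the Moore--Penrose inverse. Let $\jj_\alpha$ and $\jj_\beta$
be its diagonal blocks. For all weights, the diagonal blocks of
\eqref{sandwich} are at least $\jj_\alpha^{-1}$ and $\jj_\beta^{-1}$, see
Remark~\ref{rem:proj}.

\begin{definition}
The \emph{information loss} of $f$ for $\beta$ is
\[
L_\beta(\Delta,f)=\tr\big(\ii_\beta-\jj_\beta(\Delta,f)\big).
\]
The base is \emph{efficient for $\beta$} if $L_\beta(\Delta_n,f)\to0$. The loss
$L_\alpha$ and efficiency for $\alpha$ are defined in the same way.
\end{definition}

If $\jj_\beta(\Delta_n,f)\to0$, then the sandwich variance of
$\sqrt n(\hat\beta_n-\beta_0)$ diverges for every choice of weights. In that
case the base is not even rate optimal.

\section{An efficient base}\label{sec:base}

For $x\in\RR$ and integers $k\ge1$, let
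\[
\chi(x)=2+\sin x,\qquad \omega_k(x)=e^{k^2\chi(x)},\qquad
u_k(x)=e^{10k}\,\frac{\sin\omega_k(x)}{\omega_k(x)},
\]
and define
\begin{equation}\label{series}
F_0=\sum_{k\text{ a square}}u_k,\qquad F_1=\sum_{k\text{ odd}}u_k,\qquad
F_2=\sum_{k\text{ even}}u_k.
\end{equation}
We have $|u_k|\le e^{10k-k^2}$ and $|u_k'|\le2k^2e^{10k}$. For $0<r<1$, the
H\"older seminorm of $u_k$ of order $r$ is therefore at most
$2k^2e^{10k-(1-r)k^2}$. So the three functions are bounded and H\"older
continuous of every order below one.

Let $\mathcal V$ consist of the unit vectors $e_i$ of $\RR^d$ and the sums
$e_i+e_j$, $i<j$. The base $f^\circ$ is the list of the $d(d+2)$ functions
\[
F_0(y_i)\quad(1\le i\le d),\qquad
F_1(v^\star y),\ F_2(v^\star y)\quad(v\in\mathcal V).
\]
Let $\mu(z)$ be the vector with coordinates $z_i$, $1\le i\le d$, and
$(v^\star z)^2$, $v\in\mathcal V$. These form a basis of the polynomials of
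degree at most two that vanish at zero. Hence
\[
h(x,\theta,z)=h(x,\theta,0)+M(x,\theta)\mu(z)
\]
for a matrix $M$ which, like its derivatives, is of polynomial growth. The next
lemma says that at every small scale and at most locations, $f^\circ$
reproduces $\mu$ with coefficients of size $o(1/s)$.

\begin{lemma}\label{lem:approx}
There are Borel sets $E_s\subseteq\{x\in\RR^d:|x|\le\log\ell\}$, Borel
matrix-valued functions $K_s$ vanishing outside $E_s$, and numbers $\eps_s$
tending to $0$ as $s\to0$, such that
\begin{enumerate}
\item the Lebesgue measure of $O\setminus E_s$ tends to $0$ for every ball $O$;
\item $|K_s(x)|\le\eps_s/s$;
\item $\big|K_s(x)\big(f^\circ(x+sz)-f^\circ(x)\big)-\mu(z)\big|\le\eps_s$ for
$x\in E_s$ and $|z|\le\ell/2$.
\end{enumerate}
\end{lemma}

The matrices $K_s$ are constructed explicitly in Section~\ref{sec:lemproofs}.
They do not depend on the model.

\begin{theorem}\label{thm:eff}
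Suppose that Assumption~\ref{ass} holds, that $\ii$ is positive definite, and
that $\Delta_n\to0$ and $n\Delta_n\to\infty$. Define $G_n$ by \eqref{mef} with
$f=f^\circ$ and $A(\Delta,x,\theta)=M(x,\theta)K_s(x)$. Then
\begin{enumerate}
\item a consistent $G_n$-estimator exists, and every consistent
$G_n$-estimator satisfies
\[
\begin{pmatrix}\sqrt{n\Delta_n}\,(\hat\alpha_n-\alpha_0)\\
\sqrt n\,(\hat\beta_n-\beta_0)\end{pmatrix}
\overset{\mathcal D}{\longrightarrow}\mathcal N(0,\ii^{-1});
\]
\item $L_\alpha(\Delta,f^\circ)\to0$ and $L_\beta(\Delta,f^\circ)\to0$ as
$\Delta\to0$;
\item part (i) remains true if $P^\theta_\Delta$ is computed with $\nu$ replaced
by a data-dependent finite measure $\hat\nu_n$, which has moments of all orders
and satisfies $\|\hat\nu_n-\nu\|_{TV}=O_\PP((n\Delta_n)^{-1/2})$.
\end{enumerate}
\end{theorem}

The rate required in (iii) is the one that the smooth estimating functions of
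\cite[Theorem 3.2]{JS} provide for parameters of $\nu$. The theorem describes
what the class \eqref{mef} can achieve, and is not a practical proposal. The
function $P^\theta_\Delta f^\circ$ is not explicit, and our error bounds decay
only logarithmically in $\Delta$.

The series \eqref{series} are of Weierstrass type \cite{Har}. Each is useful
only at scales well separated from its own wavelengths. The factor $\chi(x)$
makes the unfavourable scales depend on the location, so that at any given
scale few locations are affected. Varying an exponent with $x$ in order to
obtain a statement for most $x$ is a familiar device in metric number theory
\cite{Kok}.

\section{Limits to rate optimality and efficiency}\label{sec:lower}

Assumption~\ref{ass} allows $\nu=0$, so the lower bounds need a condition on
the jumps.

\begin{condition}\label{cond}
Every point of $\RR^d$ has an open neighbourhood $O$ and a constant $\gamma>0$
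such that, for all $x\in O$, the image of $\nu$ under $z\mapsto x+c(x,z)$
dominates $\gamma$ times Lebesgue measure on $O$.
\end{condition}

For $c(x,z)=z$, this holds if $\nu$ has a density bounded below near zero, as it
has for Gaussian and double exponential jumps. All statements in this section
concern the single point $\theta_0$, so the base may be chosen with knowledge of
the model and of $\theta_0$. They are statements about the class \eqref{mef}
and the variance \eqref{sandwich}. Functions of the increment, such as the
absolute moments in \cite{AS}, are in general outside this class.

\subsection{Size of the base}

\begin{theorem}\label{thm:size}
Suppose that Assumption~\ref{ass} and Condition~\ref{cond} hold, and that for
some $x_0$, the matrices $\partial_{\beta_j}\Sigma(x_0,\beta_0)$ span the
symmetric $d\times d$ matrices. Let $\Delta_n\to0$ with
$\inf_n\Delta_{n+1}/\Delta_n>0$. Then there is a constant $\gamma_0>0$ such that
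every base $f$ of size less than $d(d+2)$ satisfies
\[
\limsup_{n\to\infty}L_\beta(\Delta_n,f)\ge\gamma_0.
\]
\end{theorem}

Since $\gamma_0$ does not depend on $f$, smaller bases cannot even come
arbitrarily close to efficiency. For $d=1$, the spanning hypothesis only says
that $\ii_\beta\ne0$. The hypothesis on $\Delta_n$ holds for
$\Delta_n=n^{-r}$, $r>0$. It is used because the proof compares all small
scales.

\begin{corollary}\label{cor}
Under the hypotheses of Theorems~\ref{thm:eff} and \ref{thm:size}, the smallest
size of a base that is efficient for $\beta$ is $d(d+2)$.
\end{corollary}

\subsection{Smoothness of the base}

\begin{theorem}\label{thm:smooth}
Suppose that Assumption~\ref{ass} and Condition~\ref{cond} hold. Let $f$ be a
base of any size which is differentiable at every point of a Borel set
$\mathcal D$. Then
\begin{enumerate}
\item $\displaystyle\liminf_{\Delta\to0}L_\beta(\Delta,f)\ge
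\int_{\mathcal D}\EE_x|h_\beta(x,\theta_0,\zeta)|^2\,\pi(dx)$. In particular,
$\jj_\beta(\Delta,f)\to0$ if $f$ is differentiable almost everywhere;
\item $\displaystyle\liminf_{\Delta\to0}L_\alpha(\Delta,f)>0$, unless
$\partial_\alpha a(\cdot,\alpha_0)=0$ almost everywhere on $\mathcal D$.
\end{enumerate}
\end{theorem}

A base that is efficient for $\beta$ must therefore be non-differentiable at
almost every point where $\partial_\beta\Sigma\ne0$. By Rademacher's theorem,
a locally Lipschitz base retains in the limit none of the information
$\ii_\beta$, whereas $f^\circ$ retains all of it.

\begin{example}
Let $dX_t=-\alpha X_t\,dt+\beta\,dW_t+\int z\,N(dt,dz)$ on $\RR$, with
$\alpha,\beta>0$ and Gaussian jumps, started from its invariant law. Let
$\Delta_n=n^{-r}$, $0<r<1$. All hypotheses above are satisfied. Without the
jumps, $(y,y^2)$ would be an efficient base. With them, no finite collection
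of smooth functions is rate optimal for $\beta$, no pair of Borel functions of
polynomial growth is efficient, and $(F_0,F_1,F_2)$ is efficient.
\end{example}

\subsection{Jump intensity}

Roughness does not help with every parameter. Write $\nu=\lambda\nu_1$ and regard
$\lambda$ as unknown. The information on $\lambda$ in the counting process $N_t$
is $1/\lambda$ per unit of time, which is also the value given by
\cite[Section 4.1]{JS}. Define $\jj_\lambda$ by \eqref{godambe}, with
$s^{-1}\partial_\lambda P_\Delta f$ in place of $D_\Delta$.

\begin{theorem}\label{thm:int}
Under Assumption~\ref{ass} and Condition~\ref{cond}, every base $f$ satisfies
$\limsup_{\Delta\to0}\jj_\lambda(\Delta,f)<1/\lambda$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

Three lemmas are stated in Section~\ref{sec:lems}. They are combined with
Lemma~\ref{lem:approx} in Section~\ref{sec:thmproofs} to prove the theorems.
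Lemmas~\ref{lem:approx} and \ref{lem:dyadic}, which contain the main ideas, are
proved in Section~\ref{sec:lemproofs}.

\subsection{Main Lemmas}\label{sec:lems}

\begin{lemma}\label{lem:score}
Suppose that Assumption~\ref{ass}(i)--(ii) holds, and let $\theta\in\Theta_0$.
Under $\PP^\theta_x$ there is a centred random vector $H=(H_\alpha,H_\beta)$ with
the following properties.
\begin{enumerate}
\item For Borel $\psi$ of polynomial growth,
$\theta\mapsto P^\theta_\Delta\psi(x)$ is differentiable and locally Lipschitz,
with $\partial_\theta P^\theta_\Delta\psi(x)
=\EE^\theta_x(\psi(X_\Delta)H^\star)\,S$.
\item With $\tilde H=\one_{\{N_\Delta=0\}}h(x,\theta,Z)$,
\[
\|H-h(x,\theta,\zeta)\|_2+\|H-\tilde H\|_2
+\|(Z-\zeta)\one_{\{N_\Delta=0\}}\|_4\le sR(x).
\]
\end{enumerate}
Moreover, $\PP^\theta_x(N_\Delta\ge1\text{ or }|Z|>\ell/2)\le Cs^2$ for
$|x|\le\log\ell$.
\end{lemma}

\begin{remark}\label{rem:proj}
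Given a base, let $V$ be the linear span of $1,f_1,\dots,f_m$, and let $\Pi$ be
the orthogonal projection of $L^2(\PP_x)$ onto $\{\psi(X_\Delta):\psi\in V\}$.
By Lemma~\ref{lem:score}(i),
$\Pi H=D_\Delta^\star\Gamma_\Delta^+(f(X_\Delta)-P_\Delta f(x))$, so
$\jj=\int\EE_x(\Pi H(\Pi H)^\star)\,\pi(dx)$. Pythagoras' theorem and
Lemma~\ref{lem:score}(ii) give
\begin{equation}\label{loss}
L_\beta(\Delta,f)=\int\|H_\beta-\Pi H_\beta\|_2^2\,\pi(dx)+O(s).
\end{equation}
The same holds with $\tilde H$ in place of $H$, and with $\alpha$ in place of
$\beta$. Furthermore, \eqref{sandwich} is the covariance of $\tilde g=B^{-1}g$
in the stationary regime, and
$\EE(\tilde g_\beta(\Pi H_\beta)^\star)=\mathrm{Id}$. The matrix
Cauchy--Schwarz inequality gives $\Cov\tilde g_\beta\ge\jj_\beta^{-1}$, and
similarly for $\alpha$.
\end{remark}

\begin{lemma}\label{lem:minor}
Suppose that Assumption~\ref{ass} and Condition~\ref{cond} hold. Let $Q$ be a
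sufficiently small closed cube centred at a given point. For each $r>0$ there
is a $\gamma>0$ such that for all small $\Delta$ and all $x\in Q$,
\begin{align}
\PP_x(Z\in dz,\ N_\Delta=0)&\ge\gamma\,\one_{\{|z|\le r\}}\,dz,\label{min0}\\
\PP_x(X_\Delta\in dy,\ N_\Delta=1)&\ge\gamma s^2\,\one_Q(y)\,dy.\label{min1}
\end{align}
\end{lemma}

The last lemma is deterministic. Cubes have sides parallel to the axes, and
$\Var_I$ denotes variance under the uniform distribution on a cube $I$. Let $Q$
be a cube and $V$ a subspace of $L^2(Q)$ containing the constants. A dyadic
subcube $I$ of $Q$ of generation $k$ is called \emph{$\eps$-good} if, for every
polynomial $\varphi$ of degree at most two with $\Var_I\varphi=1$, there is a
$\psi\in V$ with
\begin{equation}\label{good}
\Var_I(\psi-\varphi)+4^{-k}\Var_Q\psi\le\eps^2.
\end{equation}

\begin{lemma}\label{lem:dyadic}
There is an $\eps>0$, depending only on $d$, with the following property. If
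$\dim V\le d(d+2)$, then for infinitely many $k$, the proportion of cubes of
generation $k$ that are not $\eps$-good is at least $\eps$.
\end{lemma}

\subsection{Proofs of Main Theorems}\label{sec:thmproofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:eff}}]
Put $\Phi_{s,x}(y)=K_s(x)(f^\circ(y)-f^\circ(x))$, so that
$|\Phi_{s,x}|\le C\eps_s/s$. Let $x\in E_s$ and
$\mathcal E=\{N_\Delta=0,\,|Z|\le\ell/2\}$. On $\mathcal E$,
Lemma~\ref{lem:approx} gives $|\Phi_{s,x}(X_\Delta)-\mu(Z)|\le\eps_s$. By
Lemma~\ref{lem:score},
\[
\|(\mu(Z)-\mu(\zeta))\one_{\mathcal E}\|_2\le sR(x),\quad
\|\Phi_{s,x}(X_\Delta)\one_{\mathcal E^c}\|_2\le C\eps_s,\quad
\|\mu(\zeta)\one_{\mathcal E^c}\|_2\le\sqrt s\,R(x).
\]
Hence, under $\PP^\theta_x$, for all $x\in\RR^d$ and $\theta\in\Theta_0$,
\begin{equation}\label{key}
\|\Phi_{s,x}(X_\Delta)-\mu(\zeta)\|_2\le\rho_s(x)R(x),\qquad
\rho_s=\eps_s+\sqrt s+\one_{E_s^c}.
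\end{equation}
Since $\pi$ is absolutely continuous, $\pi(E_s^c)\to0$. Since it has all
moments, $\int\rho_sR\,d\pi\to0$ for every polynomial bound $R$. The coordinates
of $h(x,\theta_0,0)+M(x,\theta_0)\Phi_{s,x}$ belong to $V$, so (ii) follows from
\eqref{loss}, \eqref{key} and Lemma~\ref{lem:score}(ii).\medskip

To prove (i), integrate the formula of Lemma~\ref{lem:score}(i) along
$\theta_r=\theta_0+r(\theta-\theta_0)$. For $\theta\in\Theta_0$ this gives the
identity
\begin{equation}\label{expand}
G_n(\theta)=U_n(\theta)-B_n(\theta)\,\delta_n(\theta-\theta_0),
\end{equation}
where
\begin{align*}
U_n(\theta)&=\frac1{\sqrt n}\sum_{i=1}^nM(X^n_{i-1},\theta)K_s(X^n_{i-1})
\big(f^\circ(X^n_i)-P^{\theta_0}_{\Delta}f^\circ(X^n_{i-1})\big),\\
B_n(\theta)&=\frac1n\sum_{i=1}^n\Big[M(x,\theta)\int_0^1
\EE^{\theta_r}_x\big(\Phi_{s,x}(X_\Delta)H^\star\big)\,dr\Big]_{x=X^n_{i-1}}.
\end{align*}

If $\varphi$ is continuous and of polynomial growth, then
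$\EE|\varphi(X_t)-\varphi(X_0)|\to0$ as $t\to0$. Stationarity and the ergodic
theorem therefore imply that $n^{-1}\sum_i\varphi(X^n_{i-1})\to\int\varphi\,d\pi$
in probability. By \eqref{key} and Lemma~\ref{lem:score}(ii), the expectation in
$B_n$ differs from
$\EE^{\theta_r}_x(\mu(\zeta)h(x,\theta_r,\zeta)^\star)$ by at most
$\rho_s(x)R(x)$. This Gaussian moment and $M$ are Lipschitz in the parameter
with constant $R(x)$, and $M\,\EE_x(\mu h^\star)=\EE_x(hh^\star)$ at $\theta_0$.
Consequently,
\begin{equation}\label{Bn}
|B_n(\theta)-\ii|\le o_\PP(1)+O_\PP(1)\,|\theta-\theta_0|,
\end{equation}
where the two random terms do not depend on $\theta\in\Theta_0$.

The summands of $U_n(\theta)$, and of all its derivatives in $\theta$, are
martingale differences. By \eqref{key}, their second moments are bounded
uniformly in $n$ and $\theta\in\Theta_0$. Sobolev's inequality on the ball
$\Theta_0$ now gives
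\begin{equation}\label{Un}
\sup_{\theta\in\Theta_0}\big(|U_n(\theta)|+|\partial_\theta U_n(\theta)|\big)
=O_\PP(1).
\end{equation}
Let $\zeta_i=b(X^n_{i-1},\beta_0)(W_{i\Delta}-W_{(i-1)\Delta})/s$. By \eqref{key}
and the orthogonality of martingale differences,
\[
\Big\|U_n(\theta_0)-\frac1{\sqrt n}\sum_{i=1}^n
h(X^n_{i-1},\theta_0,\zeta_i)\Big\|_2\longrightarrow0.
\]
The terms $h(X^n_{i-1},\theta_0,\zeta_i)$ are martingale differences with bounded
fourth moments, and the average of their conditional covariances tends to
$\ii$. By \cite[Corollary 3.1]{HH}, $U_n(\theta_0)$ converges in law to
$\mathcal N(0,\ii)$.

Let $r_n=(n\Delta_n)^{1/4}$. By \eqref{expand}--\eqref{Un}, with probability
tending to one, $u^\star G_n(\theta_0+\delta_n^{-1}u)<0$ for all $|u|=r_n$.
Since $G_n$ is continuous, Brouwer's theorem then provides a zero with
$|u|\le r_n$. A measurable choice of such a zero is a consistent
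$G_n$-estimator. For any consistent $G_n$-estimator,
\eqref{expand}--\eqref{Un} give
$\delta_n(\hat\theta_n-\theta_0)=\ii^{-1}U_n(\theta_0)+o_\PP(1)$. This proves
(i).\medskip

For (iii), note that Poisson measures with L\'evy measures $\nu$ and $\nu'$ can
be coupled so that they differ on $[0,\Delta]$ with probability at most
$C\Delta\|\nu'-\nu\|_{TV}$. Replacing $\nu$ by $\nu'$ thus changes
$P^\theta_\Delta\Phi_{s,x}(x)$ by at most $C\eps_ss\|\nu'-\nu\|_{TV}$. Taking
$\nu'=\hat\nu_n$, we see that $G_n$ changes by
$O_\PP(\eps_s\sqrt{n\Delta_n}\,\|\hat\nu_n-\nu\|_{TV})=o_\PP(1)$, uniformly on
$\Theta_0$. It remains continuous by Lemma~\ref{lem:score}(i), so the argument
of the preceding paragraph applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:size}}]
No constant in this proof depends on $f$. Let $Q$ be a cube centred at $x_0$, as
in Lemma~\ref{lem:minor}, and so small that the spanning hypothesis holds at
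every point of $Q$. Then each monomial $z_iz_j$ is a linear combination of $1$
and the coordinates of $h_\beta(x,\theta_0,z)$, with coefficients bounded
uniformly for $x\in Q$. Put
$\eta_n(x)=\|\tilde H_\beta-\Pi\tilde H_\beta\|_2$, computed under $\PP_x$ with
$\Delta=\Delta_n$.

Let $r_k$ be the side length of the cubes of generation $k$, and let $n(k)$ be
the first $n$ with $\sqrt{\Delta_n}\le r_k$. Then $n(k)\to\infty$. For large $k$,
the hypothesis on $\Delta_n$ gives $r_k/C\le s\le r_k$, where
$s=\sqrt{\Delta_{n(k)}}$. We write $n=n(k)$ below.

Fix $x\in Q$ and indices $i,j$. Recall that $\tilde H_\beta$ equals
$h_\beta(x,\theta_0,Z)$ when $N_\Delta=0$ and vanishes when $N_\Delta=1$. Apply
\eqref{min0} and \eqref{min1} to the coordinates of
$\tilde H_\beta-\Pi\tilde H_\beta$, and form the linear combination mentioned
above. This yields a $\psi\in V$ with
\[
\int_{|z|\le\sqrt d\,r_k/s}\big(\psi(x+sz)-z_iz_j\big)^2\,dz
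+s^2\int_Q\psi^2\,dy\le C\big(\eta_n(x)^2+s^2\big).
\]
The term $s^2$ on the right accounts for the added constant. Let $I$ be a cube of
generation $k$ containing $x$, and put
$\varphi^x_{ij}(y)=(y_i-x_i)(y_j-x_j)/r_k^2$. After multiplying $\psi$ by
$(s/r_k)^2$, we have
\begin{equation}\label{quadapprox}
\Var_I(\psi-\varphi^x_{ij})+4^{-k}\Var_Q\psi\le C\big(\eta_n(x)^2+s^2\big).
\end{equation}

Let $\eta>0$, and suppose that $\{x\in I:\eta_n(x)\le\eta\}$ has more than half
the volume of $I$. For each $i$, this set contains points $x,x'$ with
$|x_i-x_i'|\ge r_k/2$, and
\[
\varphi^x_{ii}(y)-\varphi^{x'}_{ii}(y)
=\frac{2(x_i'-x_i)}{r_k}\,\frac{y_i}{r_k}+\text{constant}.
\]
Up to an additive constant, every polynomial of degree at most two with unit
variance on $I$ is therefore a linear combination of boundedly many
$\varphi^x_{ij}$ with $x$ in this set, and the coefficients are bounded. By
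\eqref{quadapprox}, the cube $I$ is $C(\eta+s)$-good. Take $\eps$ from
Lemma~\ref{lem:dyadic}, and fix $\eta$ so that $C\eta\le\eps/2$. For large $k$,
we conclude that $\eta_n>\eta$ on at least half of every cube that is not
$\eps$-good.

The restriction of $V$ to $Q$ has dimension at most $m+1\le d(d+2)$. By
Lemma~\ref{lem:dyadic}, for infinitely many $k$, the set
$\{x\in Q:\eta_{n(k)}(x)>\eta\}$ has at least $\eps/2$ times the volume of $Q$.
Lebesgue measure on $Q$ is absolutely continuous with respect to $\pi$, so all
such sets have $\pi$-measure at least some $\gamma'>0$. The theorem follows from
\eqref{loss}, with $\gamma_0=\gamma'\eta^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:smooth}}]
Fix $x\in\RR^d$ and a cube $Q$ centred at $x$ as in Lemma~\ref{lem:minor}.
Constants may now depend on $x$ and $f$. The map
$(t_0,t)\mapsto t_0+t^\star(f-f(x))\in L^2(Q)$ has a linear right inverse on its
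finite-dimensional range. Thus every $\psi\in V$ can be written
\begin{equation}\label{coef}
\psi=t_0+t^\star(f-f(x))\ \text{ a.e.\ on }Q,\qquad
|t_0|+|t|\le C\|\psi\|_{L^2(Q)}.
\end{equation}
Now let $x\in\mathcal D$, and put $l=s\,\partial f(x)^\star t$. For each fixed
$r$, uniformly in $\psi$ and in almost all $|z|\le r$,
\begin{equation}\label{affine}
\psi(x+sz)=t_0+l^\star z+o(s)\|\psi\|_{L^2(Q)},\qquad
|l|\le Cs\|\psi\|_{L^2(Q)}.
\end{equation}
Null sets are harmless, since $Z$ has a density on $\{N_\Delta=0\}$.

(i) Choose $\psi=\psi_s\in V$ with $\EE_x\psi(X_\Delta)^2=1$ and
$\EE_x(\psi(X_\Delta)H_{\beta_j})=\|\Pi H_{\beta_j}\|_2$. By \eqref{min1},
$\|\psi\|_{L^2(Q)}\le C/s$. Hence $l$ is bounded, and the remainder in
\eqref{affine} is $o(1)$. By \eqref{min0} with $r=1$, $t_0$ is bounded too. Given
any sequence $s\to0$, pass to a subsequence along which $(t_0,l)$ converges to
some $(\bar t_0,\bar l)$. Split the expectation according to the event
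$\{N_\Delta=0,\,|Z|\le r\}$. Using Lemma~\ref{lem:score}(ii), and the
Cauchy--Schwarz inequality on the complement, we get
\[
\limsup\|\Pi H_{\beta_j}\|_2\le
\big|\EE_x\big((\bar t_0+\bar l^\star\zeta)h_{\beta_j}
\one_{\{|\zeta|\le r\}}\big)\big|
+\big\|h_{\beta_j}\one_{\{|\zeta|>r\}}\big\|_2,
\]
where $h_{\beta_j}=h_{\beta_j}(x,\theta_0,\zeta)$. The right-hand side tends to
$0$ as $r\to\infty$, because $h_{\beta_j}$ is orthogonal to affine functions.
So $\|H_\beta-\Pi H_\beta\|_2^2\to\EE_x|h_\beta|^2$ for $x\in\mathcal D$, and
(i) follows from \eqref{loss} and Fatou's lemma.

(ii) Let $\partial_{\alpha_j}a(x,\alpha_0)\ne0$, and suppose that
$\|\tilde H_{\alpha_j}-\Pi\tilde H_{\alpha_j}\|_2\to0$ along some sequence
$s\to0$. By Lemma~\ref{lem:minor}, there are $\psi_s\in V$ such that
$s\|\psi_s\|_{L^2(Q)}\to0$ and $\psi_s(x+sz)\to h_{\alpha_j}(x,\theta_0,z)$ in
$L^2$ of the unit ball. By \eqref{affine}, this limit must be constant, but it is
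a non-zero linear function. Hence
$\liminf\|\tilde H_\alpha-\Pi\tilde H_\alpha\|_2>0$ at $x$, and Fatou's lemma
applies again.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:int}}]
Given $N_\Delta$, the law of $X_\Delta$ does not depend on $\lambda$.
Differentiating the Poisson probabilities gives
$s^{-1}\partial_\lambda P_\Delta\psi(x)=\EE_x(\psi(X_\Delta)H_\lambda)$ with
$H_\lambda=(N_\Delta-\lambda\Delta)/(\lambda s)$. Since
$\|H_\lambda\|_2^2=1/\lambda$, the argument of Remark~\ref{rem:proj} shows that
\[
\frac1\lambda-\jj_\lambda(\Delta,f)=\int\frac1{\lambda^2s^2}
\inf_{\psi\in V}\EE_x\big(\psi(X_\Delta)-N_\Delta\big)^2\,\pi(dx).
\]
Suppose that, at some $x$, the integrand tends to $0$ along a sequence $s\to0$.
By Lemma~\ref{lem:minor}, there are $\psi_s\in V$ with
$\|\psi_s-1\|_{L^2(Q)}\to0$ and $\int_{|z|\le1}\psi_s(x+sz)^2\,dz\to0$. Since $f$
is bounded on $Q$, \eqref{coef} applied to $\psi_s-1$ shows that $\psi_s\to1$ in
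$L^\infty(Q)$. This is a contradiction. The lower limit of the integrand is thus
positive everywhere, and Fatou's lemma completes the proof.
\end{proof}

\subsection{Proofs of Main Lemmas}\label{sec:lemproofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:dyadic}}]
Let $\bar V$ be $V$ modulo the constants, and let
$\bar m=\dim\bar V\le d(d+2)-1$. If $\bar m=0$, no cube is $\eps$-good for
$\eps<1$, so assume $\bar m\ge1$. To a cube $I$ of generation $k$ associate the
positive definite quadratic form
\[
\Lambda_I(\psi)=\Var_I\psi+4^{-k}\Var_Q\psi
\]
on $\bar V$. Take determinants in a basis that is orthonormal for $\Var_Q$, and
let $\Psi_k$ be the average of $\log\det\Lambda_I$ over generation $k$. Clearly,
\begin{equation}\label{floor}
\Psi_k\ge-k\bar m\log4.
\end{equation}
Write $\operatorname{av}$ for the average over the $2^d$ children $I'$ of $I$.
The law of total variance gives $\operatorname{av}\Lambda_{I'}\le\Lambda_I$. As
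$\log\det$ is concave and increasing,
\begin{equation}\label{mono}
\operatorname{av}\log\det\Lambda_{I'}\le\log\det\Lambda_I
\end{equation}
for every $I$.

For an $\eps$-good cube $I$, this can be improved. Put $K=d(d+3)/2$. Let
$\varphi_1,\dots,\varphi_K$ be polynomials of degree at most two which are
orthonormal for $\Var_I$, and choose $\psi_1,\dots,\psi_K$ according to
\eqref{good}. The Gram matrix of the $\psi_i$ with respect to $\Lambda_I$ is
$\mathrm{Id}+O(\eps)$, where implied constants depend only on $d$. For small
$\eps$, the $\psi_i$ are therefore linearly independent. Complete them to a basis
of $\bar V$ by elements $\psi_{K+1},\dots,\psi_{\bar m}$ which, for $\Lambda_I$,
are orthonormal and orthogonal to $\psi_1,\dots,\psi_K$.

Since $\Var_{I'}\le2^d\Var_I$, the Gram matrix of $\psi_1,\dots,\psi_K$ with
respect to $\Lambda_{I'}$ is $(\Cov_{I'}(\varphi_i,\varphi_j))_{ij}+O(\eps)$. Let
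$\sigma$ be the homothety of ratio $1/2$ taking $I$ onto $I'$. Then
$\Cov_{I'}(\varphi_i,\varphi_j)=\Cov_I(\varphi_i\circ\sigma,\varphi_j\circ\sigma)$.
On polynomials of degree at most two modulo constants, the map
$\varphi\mapsto\varphi\circ\sigma$ is triangular in the monomial basis. Its
diagonal has $d$ entries equal to $1/2$ and $d(d+1)/2$ entries equal to $1/4$.
Its determinant is $2^{-d(d+2)}$, and so
\[
\det\big(\Cov_{I'}(\varphi_i,\varphi_j)\big)_{ij}=4^{-d(d+2)}.
\]
A ratio of determinants of quadratic forms may be computed in any basis. The
determinant of a positive definite matrix is at most the product of the
determinants of its diagonal blocks (Fischer's inequality). Hence
\[
\frac{\det\Lambda_{I'}}{\det\Lambda_I}\le
4^{-d(d+2)}(1+C\eps)\prod_{i>K}\Lambda_{I'}(\psi_i).
\]
For $i>K$, Jensen's inequality gives
$\operatorname{av}\log\Lambda_{I'}(\psi_i)\le\log\Lambda_I(\psi_i)=0$. Therefore
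\begin{equation}\label{drop}
\operatorname{av}\log\det\Lambda_{I'}\le\log\det\Lambda_I-d(d+2)\log4+C\eps.
\end{equation}

Fix $\eps$ so small that
$(1-\eps)(d(d+2)\log4-C\eps)\ge(d(d+2)-\frac12)\log4$. If the conclusion of the
lemma were false, \eqref{mono} and \eqref{drop} would give
$\Psi_{k+1}\le\Psi_k-(\bar m+\frac12)\log4$ for all large $k$. This contradicts
\eqref{floor}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:approx}}]
It suffices to consider small $s$. Steps 1--4 take place on the real line. Put
\[
\kappa=\kappa(x)=\sqrt{\ell/\chi(x)}\in\big[\sqrt{\ell/3},\sqrt\ell\,\big],
\qquad\text{so that}\qquad s\omega_k(x)=e^{\chi(x)(k^2-\kappa^2)}.
\]

\emph{Step 1: regular points.} Call $x\in\RR$ \emph{regular} if
\begin{enumerate}[label=(R\arabic*)]
\item $\kappa$ has distance at least $\kappa^{-1/2}$ from the integers, and at
least $\kappa^{1/4}$ from the perfect squares;
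\item $|\chi'(x)|$, $|\sin\omega_k(x)|$ and $|\cos\omega_k(x)|$ are at least
$1/\ell$ for all $k\le\sqrt\ell$.
\end{enumerate}
Let $J$ be a compact interval on which $\chi'\ne0$. The values
$\kappa\in[1,\sqrt\ell]$ violating (R1) form a set of measure $O(\ell^{3/8})$. On
$J$, the function $\kappa$ is monotone with $|\kappa'|\ge\sqrt\ell/C$. So (R1)
fails on a subset of $J$ of measure $O(\ell^{-1/8})$. The substitution
$\omega=\omega_k(x)$ shows that $\{x\in J:|\sin\omega_k(x)|<1/\ell\}$ has measure
at most
\[
\frac C{k^2}\int_{e^{k^2}}^{e^{3k^2}}\one_{\{|\sin\omega|<1/\ell\}}
\frac{d\omega}\omega\le\frac C\ell,
\]
and likewise for the cosine. Summing over $k$, (R2) fails on a subset of $J$ of
measure $O(\ell^{-1/2})$. Since the zeros of $\chi'$ are isolated, the measure of
the non-regular points in any bounded interval tends to $0$.\medskip

\emph{Step 2: partial sums and tails.} Differentiation gives
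\begin{equation}\label{derivs}
\begin{split}
u_k'&=e^{10k}k^2\chi'\,\big(\cos\omega_k-\omega_k^{-1}\sin\omega_k\big),\\
u_k''&=-e^{10k}k^4\big((\chi')^2\omega_k\sin\omega_k+O(1)\big),
\end{split}
\end{equation}
and $|u_k^{(i)}|\le Ck^{2i}e^{10k}\omega_k^{i-1}$ for $i=1,2,3$. From now on, $x$
is regular, $\omega_k$ means $\omega_k(x)$, and $y=x+sz$ with $|z|\le\ell$. For
$k\le2\sqrt\ell$ we have $|\log(\omega_k(y)/\omega_k)|\le4s\ell^2$, which tends to
$0$. Comparison with geometric series gives, for $5\le k\le2\sqrt\ell$ and
$i=1,2,3$,
\begin{equation}\label{headtail}
\sum_{j\le k}|u_j^{(i)}(y)|\le Ck^{2i}e^{10k}\omega_k^{i-1},\qquad
\sum_{j\ge k}|u_j(y)|\le\frac{Ce^{10k}}{\omega_k}.
\end{equation}
All estimates below are uniform in $x$ and $z$.\medskip

\emph{Step 3: the linear function.} Choose $j$ with $k=j^2<\kappa<k'=(j+1)^2$.
Then $j$ is of order $\ell^{1/4}$, and $k/\kappa\to1$. By (R1),
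\[
s\omega_k\le e^{-\kappa^{5/4}},\qquad s\omega_{k'}\ge e^{\kappa^{5/4}}.
\]
Let $T$ be the partial sum of $F_0$ up to and including $u_k$. By (R2),
\eqref{derivs} and \eqref{headtail},
\[
|T'(x)|\ge e^{10k}k^2\big(\tfrac12\ell^{-2}-Ce^{-10(2j-1)}\big)
\ge e^{10k}\ell^{-2}.
\]
Put $p(x)=1/(sT'(x))$. Apply Taylor's formula to $T$, and the tail bound in
\eqref{headtail} to $F_0-T$. This gives
\[
\big|p(x)(F_0(y)-F_0(x))-z\big|
\le C\ell^6s\omega_k+\frac{C\ell^2e^{10(2j+1)}}{s\omega_{k'}}
\le C\ell^6e^{20j-\kappa^{5/4}}.
\]
Also, $s|p(x)|\le\ell^2e^{-10k}$. Since $\kappa^{5/4}$ is of order $\ell^{5/8}$
and $10/\sqrt3>5$, we obtain
\begin{equation}\label{lin}
s|p(x)|\le e^{-5\sqrt\ell},\qquad
\big|p(x)(F_0(x+sz)-F_0(x))-z\big|\le e^{-5\sqrt\ell}.
\end{equation}

\emph{Step 4: the square, up to a linear term.} Now let $k=\lfloor\kappa\rfloor$
and $\tau=s\omega_k$. By (R1), and since
$\chi(\kappa^2-k^2)\le2\chi\kappa\le\sqrt{12\ell}$,
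\[
e^{-\sqrt{12\ell}}\le\tau\le e^{-\sqrt\kappa},\qquad
s\omega_{k+1}\ge e^{\sqrt\kappa}.
\]
Let $F^x$ be whichever of $F_1$ and $F_2$ contains $u_k$, and let $T$ now be its
partial sum up to and including $u_k$. The next term of $F^x$ is $u_{k+2}$. Since
$\omega_{k-1}\le e^{1-2k}\omega_k$,
\[
|T''(x)|\ge e^{10k}k^4\big(\ell^{-3}\omega_k-C\omega_{k-1}\big)
\ge e^{10k}\ell^{-3}\omega_k.
\]
Put $q(x)=2/(s^2T''(x))$ and $w(x)=sq(x)T'(x)$. Then
\begin{equation}\label{qw}
s|q(x)|\le\frac{2\ell^3e^{-10k}}\tau\le e^{-\sqrt\ell},\qquad
|w(x)|\le\frac{C\ell^4}\tau\le e^{4\sqrt\ell}.
\end{equation}
Taylor's formula, \eqref{headtail} and the inequality
$\omega_k\omega_{k+2}\ge\omega_{k+1}^2$ give
\begin{equation}\label{quad}
\begin{split}
\big|q(x)(F^x(x+sz)-F^x(x))-w(x)z-z^2\big|
&\le C\ell^9\tau+\frac{C\ell^3}{s^2\omega_k\omega_{k+2}}\\
&\le C\ell^9e^{-\sqrt\kappa},
\end{split}
\end{equation}
which tends to $0$.\medskip

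\emph{Step 5: the matrix $K_s$.} Let $E_s$ be the set of $x\in\RR^d$ with
$|x|\le\log\ell$ such that $v^\star x$ is regular for every $v\in\mathcal V$.
Property (i) follows from Step 1 and Fubini's theorem. For $x\in E_s$, define
$K_s(x)$ so that the coordinates of $K_s(x)(f^\circ(y)-f^\circ(x))$ are
\begin{align*}
\Phi_i(y)&=p(x_i)\big(F_0(y_i)-F_0(x_i)\big),\\
\Phi_v(y)&=q(v^\star x)\big(F^{v^\star x}(v^\star y)
-F^{v^\star x}(v^\star x)\big)-w(v^\star x)\sum_{i=1}^dv_i\Phi_i(y),
\end{align*}
for $1\le i\le d$ and $v\in\mathcal V$. By \eqref{lin} and \eqref{qw}, all entries
of $K_s(x)$ are at most $e^{-\sqrt\ell}/s$ in absolute value, which gives (ii).
If $|z|\le\ell/2$, then $|v^\star z|\le\ell$. By \eqref{lin}--\eqref{quad}, we have
$|\Phi_i(x+sz)-z_i|\le e^{-5\sqrt\ell}$ and
\[
\big|\Phi_v(x+sz)-(v^\star z)^2\big|\le
C\ell^9e^{-(\ell/3)^{1/4}}+2e^{-\sqrt\ell}.
\]
This proves (iii).
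\end{proof}

\appendix
\section{Auxiliary Results}\label{app}

\subsection{Derivatives of the Transition Operator}

Between jumps we use the Malliavin representation of the score due to Gobet
\cite{Gob}. The Malliavin derivative is written $\mathrm D$, and its adjoint, the
Skorokhod integral, is written $\boldsymbol\delta$. We use the fact that
$\boldsymbol\delta$ is bounded from $\mathbb D^{1,2}(L^2([0,1];\RR^d))$ to $L^2$
\cite[Proposition 1.3.1]{Nua}, and the formula for the Malliavin derivative of a
diffusion \cite[Sections 2.2--2.3]{Nua}.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:score}}]
First let $\nu=0$. For $0\le u\le1$, put $\bar X_u=X_{u\Delta}$,
$\xi_u=(\bar X_u-x)/s$ and $\bar W_u=W_{u\Delta}/s$. Then
\[
d\xi_u=s\,a(\bar X_u,\alpha)\,du+b(\bar X_u,\beta)\,d\bar W_u,\qquad\xi_1=Z.
\]
Let $b_l$ be the columns of $b$, and let $Y$ solve
$dY=s^2\partial_xa\,Y\,du+s\sum_l\partial_xb_l\,Y\,d\bar W^l$ with
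$Y_0=\mathrm{Id}$, the coefficients being evaluated at $\bar X_u$. Then
$\mathrm D_uZ=Y_1Y_u^{-1}b(\bar X_u,\beta)$. For one coordinate of $\alpha$ or of
$\beta$, put $\dot Z=s^{-1}\partial_{\alpha_j}Z$ or $\dot Z=\partial_{\beta_j}Z$,
respectively. By variation of constants, these are
\[
Y_1\int_0^1Y_u^{-1}\partial_{\alpha_j}a\,du\quad\text{and}\quad
Y_1\int_0^1Y_u^{-1}\Big(\partial_{\beta_j}b\,d\bar W_u
-s\sum_l\partial_xb_l\,\partial_{\beta_j}b_l\,du\Big).
\]
Let $v_u=b(\bar X_u,\beta)^{-1}Y_uY_1^{-1}\dot Z$, so that
$\int_0^1\mathrm D_uZ\,v_u\,du=\dot Z$. Define the corresponding coordinate of
$H$ as $\boldsymbol\delta(v)$. It is centred, and the chain rule and duality give
the formula in (i) for $\psi\in C^1_b$.

Every coefficient in the equations for $\bar X$, $Y$ and $Y^{-1}$ carries a factor
$s$, and $\partial_xa$ and $\partial_xb$ are bounded. The
Burkholder--Davis--Gundy and Gronwall inequalities therefore show that
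$\bar X_u-x$, $Y_u-\mathrm{Id}$ and $Y_u^{-1}-\mathrm{Id}$ have
$\mathbb D^{1,q}$-norm at most $sR(x)$, for each $q$ and uniformly in $u$. It
follows that $\|Z-\zeta\|_4\le sR(x)$. It also follows that $v$ differs by at most
$sR(x)$ in $\mathbb D^{1,2}$ from
\[
(b^{-1}\partial_{\alpha_j}a)(x,\theta)\qquad\text{or}\qquad
(b^{-1}\partial_{\beta_j}b)(x,\theta)\,\bar W_1,
\]
respectively. The Skorokhod integrals of these are
$(b^{-1}\partial_{\alpha_j}a)^\star\bar W_1$ and
$\bar W_1^\star b^{-1}(\partial_{\beta_j}b)\bar W_1-\tr(b^{-1}\partial_{\beta_j}b)$,
which are the coordinates of $h(x,\theta,\zeta)$. This proves (ii) when $\nu=0$.
The same estimates, applied to differences, show that $X_\Delta$ and $H$ are
$L^2$-continuous in $(\Delta,x,\theta)$. In particular, they have jointly
measurable versions.

For $\psi\in C^1_b$ and $\theta_r=\theta+r(\theta'-\theta)$, we now have
\begin{equation}\label{integrated}
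P^{\theta'}_\Delta\psi(x)-P^\theta_\Delta\psi(x)
=\int_0^1\EE^{\theta_r}_x\big(\psi(X_\Delta)H^\star\big)\,dr\;S(\theta'-\theta).
\end{equation}
Both sides are integrals of $\psi$ against signed measures with moments of all
orders. So \eqref{integrated} holds for all Borel $\psi$ of polynomial growth.
The integrand is continuous in the parameter. To see this at $\theta$,
approximate $\psi$ in $L^2(P^\theta_\Delta(x,\cdot))$ by a bounded continuous
$\tilde\psi$, and apply \eqref{integrated} to $(\psi-\tilde\psi)^2$ to control the
error at nearby parameter values. This proves (i) when $\nu=0$.\medskip

For general $\nu$, condition on $N_\Delta=k$ and on the times and marks
$z_1,\dots,z_k$ of the jumps. The transition operator is then a composition of
$k+1$ jump-free operators and of the maps $y\mapsto y+c(y,z_i)$, which do not
depend on $\theta$. The product rule applies to this composition. Indeed, by
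\eqref{integrated}, a term containing increments in $\theta$ of two or more
factors is $O(|\theta'-\theta|^2)$, and the terms containing one increment are
handled by dominated convergence. By the Markov property, the formula in (i)
holds conditionally, with $H$ equal to the sum of the weights of the $k+1$
segments. Here the $\alpha$-weight of a segment of length $t$ is multiplied by
$\sqrt{t/\Delta}\le1$.

Each segment multiplies a given moment of $1+|X|$ by at most $C$, and the $i$th
jump multiplies it by at most $C(1+|z_i|^C)$. The conditional second moments of
$H$ and $\psi(X_\Delta)$ are thus at most $C^kR(x)\prod_i(1+|z_i|^C)$, uniformly
on $\Theta_0$. This bound is integrable over the marks and over $k$, which gives
(i). It also gives $\|H\one_{\{N_\Delta\ge1\}}\|_2\le sR(x)$. The same bound holds
for $h(x,\theta,\zeta)\one_{\{N_\Delta\ge1\}}$ by independence, and (ii) follows
from the case $\nu=0$.

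Finally, $\PP(N_\Delta\ge1)\le\lambda s^2$. If $|x|\le\log\ell$ and $s$ is small,
then $|a|+|b|\le C\log\ell$ within distance $s\ell/2$ of $x$. Stop the jump-free
process when it reaches that distance. The exponential inequality for continuous
martingales gives
\[
\PP^\theta_x(N_\Delta=0,\ |Z|>\ell/2)\le2d\exp\big(-\ell^2/(C\log^2\ell)\big),
\]
which is at most $e^{-2\ell}=s^2$ for small $s$.
\end{proof}

\subsection{Lower Bounds for the Transition Law}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:minor}}]
Let $\bar p_t(x,y)$ be the transition density of the jump-free diffusion. We use
Aronson's interior lower bound \cite{Aro} in the following form. For a compact
set $\mathcal K$ and $r>0$, there is a $\gamma>0$ such that for all small $t$,
\begin{equation}\label{aronson}
\bar p_t(x,y)\ge\gamma t^{-d/2}\qquad\text{for }x\in\mathcal K,\
|y-x|\le r\sqrt t.
\end{equation}
The bound applies because $\bar p_t$ dominates the density of the diffusion
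killed on leaving a large ball, in which the coefficients are smooth and
uniformly elliptic. Since $\PP(N_\Delta=0)=e^{-\lambda\Delta}$, \eqref{aronson}
gives \eqref{min0}.

Let $Q$ be contained in a neighbourhood $O$ as in Condition~\ref{cond}, and let
$\gamma_O$ be the corresponding constant. Conditioning on the time $t$ of the
single jump shows that the measure on the left of \eqref{min1} has density at
least
\[
e^{-\lambda\Delta}\gamma_O\int_0^\Delta\Big(\int_O\bar p_t(x,x')\,dx'\Big)
\Big(\int_O\bar p_{\Delta-t}(y',y)\,dy'\Big)\,dt.
\]
For $x,y\in Q$ and small $\Delta$, both inner integrals are bounded below by
\eqref{aronson}. This proves \eqref{min1}.
\end{proof}

\end{document}
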